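\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\rd}{\mathrm{round}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random geometric graphs on the cube and on the sphere:\\ universality in total variation down to nearly linear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample $n$ latent points in dimension $d$ and connect the pairs whose inner product exceeds a threshold. In the dense case, the geometry of this graph is detectable whenever $d\ll n^3$. We show that over almost all of this range the graph does not reveal \emph{which} geometry produced it. If $d\ge n(\log n)^C$, then the Hamming cube and the sphere generate the same random graph up to vanishing total variation, for every threshold placed midway between consecutive inner products of the cube. For dense graphs and $1\ll d\le cn$, the two laws are asymptotically singular.

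The same holds for the full matrix of inner products. For $d\ge n(\log n)^C$ we prove a local limit theorem in total variation for the Gram matrix of $n$ random sign vectors. For points with i.i.d.\ coordinates from a symmetric subgaussian density of bounded variation, we prove that the matrix of cosines asymptotically has the spherical law and is independent of the norms. The dimension is optimal up to logarithmic factors for the cube, and for every such density with non-Gaussian fourth moment. Earlier comparisons of dense graphs or Gram matrices went through a limit with independent entries, and so required $d\gg n^3$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setup}

\paragraph{Sources and kernels}
A random geometric graph (RGG) is specified by a \emph{source}, which is the common law of independent latent points $x_1,\dots,x_n\in\R^d$, and a \emph{kernel} $K$. We scale the points to have norm $\sqrt d$, so that the cube $\{\pm1\}^d$ lies on the sphere $\sqrt d\,S^{d-1}$. Given the points, the edges appear independently with probabilities $K(\ip{x_i}{x_j}/d)$.

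In the \emph{hard} RGG, $i$ and $j$ are adjacent if and only if $\ip{x_i}{x_j}>\tau$. We denote its law by $\mathsf{Cube}(n,d,\tau)$ or $\mathsf{Sph}(n,d,\tau)$ when the source is uniform on the cube or on the sphere. Inner products on the cube lie in $d+2\Z$, so every hard RGG on the cube arises from some $\tau\in d+1+2\Z$.

\paragraph{Universality problem}
Most sharp results on high-dimensional RGGs assume a rotationally invariant source, and one would like to know whether this assumption matters. Mao, Wu and Xu \cite[Section 2.4]{MWX26} call this the question of \emph{source universality}. For dense hard RGGs, the threshold $d=n^3$ for testing against the Erd\H{o}s--R\'enyi graph holds on the sphere \cite{BDER16} and on the cube \cite{BB25}, and \cite[Theorem 6]{MWX26} extends the impossibility side to subgaussian product sources. On the other hand, \cite[Appendix E]{MWX26} shows that fluctuations of the latent norms can change a detection threshold.

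These universality results compare each source with the Erd\H{o}s--R\'enyi graph. They show that two sources agree when neither leaves a trace, and they say nothing about the distance between two models whose geometry is visible. The situation for Gram matrices is the same. They are close to Wigner matrices when $d\gg n^3$ for Gaussian entries \cite{JL15,BDER16} and, up to logarithms, for log-concave entries \cite{BG18}. Between $d=n^3$ and $d=n$ the Gaussian Wishart law passes through infinitely many further transitions \cite{CW19}.

In this paper we compare sources with each other directly. Our contributions are the following.
\begin{itemize}
\item The hard RGGs on the cube and on the sphere are indistinguishable when $d\ge n(\log n)^C$. For dense graphs they are distinguishable when $1\ll d\le cn$, so the critical dimension is $n^{1+o(1)}$.
\item When $d\ge n(\log n)^C$, the entire Gram matrix is universal in total variation. This holds for the cube, apart from the obvious congruences. It also holds for i.i.d.\ coordinates with a symmetric subgaussian density of bounded variation, apart from the norms.
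\item If each inner product is perturbed by noise of size $(\log d)^4$, universality holds for every source on the sphere that is invariant under signed permutations and has coordinates bounded by $\log d$.
\end{itemize}
The latent inner products of a dense hard RGG can be estimated consistently up to dimension $\tilde\Theta(n)$ \cite{LS23,MZ24}. Thus universality is governed by the threshold for estimation, which lies far below the threshold for detection.

\subsection{Notation}

Let $W=(\ip{x_i}{x_j})$ be the Gram matrix. Its diagonal equals $d$, and we identify it with the vector $(W_{ij})_{i<j}$. Let $Q_{m,d}$ be its law for $m$ uniform points on $\sqrt d\,S^{d-1}$. For $m\le d$ this law has the classical density
\begin{equation}\label{eq:q}
q_{m,d}(W)\propto \det(W)^{(d-m-1)/2}\,\mathbf 1\{W\succ0\}.
\end{equation}
We write $Z$ for an independent array of standard Gaussians $(Z_{ij})_{i<j}$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

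Throughout, $\ell=\log d$. The relation $a\lesssim b$ means that $a\le \ell^{C}b$ for large $d$, with an absolute exponent $C$. A quantity is \emph{negligible}, written $\negl$, if it is $d^{-\omega(1)}$ uniformly in the indices involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Main results}

In the four theorems below, $n,d\to\infty$ and $C$ is an absolute constant.

\subsection{Hard kernel}

\begin{theorem}\label{thm:graph}
Let $\tau=\tau_n\in d+1+2\Z$.
\begin{itemize}
\item[(a)] If $d\ge n(\log n)^C$, then $\TV(\mathsf{Cube}(n,d,\tau),\mathsf{Sph}(n,d,\tau))\to0$.
\item[(b)] For every $M$ there is $c(M)>0$ such that this distance tends to $1$ if $|\tau|\le M\sqrt d$ and $d\le c(M)n$.
\end{itemize}
\end{theorem}

Part (a) places no restriction on the edge density. It transfers every statement about the limiting probability of a graph event from the sphere to the cube. For example, whenever $d\ge n(\log n)^C$, the detection lower bound of \cite{DMS26} and the optimal testing error found in \cite{MW26} carry over to the corresponding Hamming graphs.

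\subsection{Gram matrices}

For points on the cube, let $b_i\in\{\pm1\}$ be the product of the coordinates of $x_i$. The Hamming distance between $x_i$ and $x_j$ is even exactly when $b_i=b_j$, so
\begin{equation}\label{eq:lattice}
W_{ij}\in d-1+b_ib_j+4\Z .
\end{equation}
Let $\rd_b$ round each entry of an array to the nearest value allowed by \eqref{eq:lattice}.

\begin{theorem}[Local limit theorem]\label{thm:cube}
Let $W$ be the Gram matrix of $n$ uniform points of $\{\pm1\}^d$. Let $W'\sim Q_{n,d}$, and let $b$ be uniform on $\{\pm1\}^n$ and independent of $W'$. If $d\ge n(\log n)^C$, then
\[
\TV\big(\Law(W),\Law(\rd_b(W'))\big)\to0 .
\]
\end{theorem}

Here $W$ is a sum of only $d$ independent vectors in dimension $\binom n2$, and for $d\ll n^3$ it is far from having independent Gaussian entries. The theorem is also an enumeration result. For all but a vanishing fraction of the $n\times d$ sign matrices, the number of sign matrices with the same Gram matrix $W$ is
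\[
(1+o(1))\,2^{nd-n+1}\,Q_{n,d}\big(W+[-2,2]^{\binom n2}\big).
\]
The case $W=dI$, which counts partial Hadamard matrices, was treated in \cite{dLL10} for much larger $d$. Our theorem concerns typical $W$ and gives no information about that case.

\begin{theorem}[Product sources]\label{thm:product}
Let $\pi$ be a fixed symmetric subgaussian law with unit variance and a density of bounded variation. Let $X_1,\dots,X_n$ be i.i.d.\ from $\pi^{\otimes d}$, and let $W$ be the Gram matrix of the points $x_i=\sqrt d\,X_i/\|X_i\|$. Put $\omega=(\|X_i\|)_{i\le n}$.
\begin{itemize}
\item[(a)] If $d\ge n(\log n)^C$, then $\TV\big(\Law(\omega,W),\Law(\omega)\otimes Q_{n,d}\big)\to0$.
\item[(b)] If $d\ll n$ and the fourth moment of $\pi$ is not $3$, then $\TV(\Law(W),Q_{n,d})\to1$.
\end{itemize}
\end{theorem}

Part (a) applies to all kernels that are measurable functions of $\|X_i\|$, $\|X_j\|$ and $\ip{X_i}{X_j}$, including distance kernels and kernels that vary with $n$. For these sources and dimensions, the effect of the norms observed in \cite{MWX26} is therefore the only failure of universality. In statistical terms, $W/d$ is the uncentered sample correlation matrix of $n$ independent variables observed $d$ times. Every test based on it has asymptotically the same level as for Gaussian data.

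\subsection{General sources}

The entries of $W$ have order $\sqrt d$. A far smaller perturbation removes the need for independent coordinates or for a density.

\begin{theorem}\label{thm:general}
Suppose the source is supported on $\{x:\|x\|=\sqrt d,\ \|x\|_\infty\le\log d\}$ and is invariant under permutations and sign changes of the coordinates. If $d\ge n(\log n)^C$, then
\[
\TV\big(\Law(W+\ell^4Z),Q_{n,d}\big)\to0 .
\]
Moreover, for every kernel of the form $K(t)=\E K_0(t+\ell^4Z_{12}/d)$, with $K_0:\R\to[0,1]$ measurable and possibly depending on $n$, the RGG is within $o(1)$ in total variation of the spherical RGG.
\end{theorem}

This class of kernels includes the scaled Gaussian CDF $K(t)=\Phi(rt)$ for all $0<r\le d/\ell^4$.

\subsection{Discussions}

\paragraph{Proof techniques}
We first prove universality after adding a small rotationally invariant component, and then remove that component. This plan is familiar from the universality of Wigner spectra \cite{EPRSY10}, but the removal step there uses smoothness of the entry distribution, which the cube lacks. Our removal step trades noise against the \emph{number of vertices}. It rests on a second-difference inequality for the KL divergence and a maximum principle, and it is the main new ingredient.

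Several tools are borrowed. The chain rule over vertices was brought to RGGs in \cite{BBN20}, and \cite{MWX26} stressed that it should be applied without revealing the latent points. Lemma~\ref{lem:RY} and its proof are a weighted version of an estimate of Rao and Yehudayoff \cite{RY22}. The hidden-direction calculation in Lemma~\ref{lem:absorb} is of the kind used in non-Gaussian component analysis \cite{DKS17}. The differential inequality in Section~\ref{sec:lattice} is modeled on Aizenman and Grimmett \cite{AG91}.

\paragraph{Limitations}
We do not determine the correct power of the logarithm, and we do not treat asymmetric sources. For weak kernels, the graph may forget its source in much lower dimension than the Gram matrix does. For the scaled smooth kernels $K(r\,\cdot)$ of \cite{MWX26}, we expect the cube and the sphere to merge at the conjectured estimation threshold $d\asymp r\sqrt n$, but we do not prove this.

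\section{Proof outline}

Put $\varepsilon=\sqrt{n/d}$ and $k=\lceil\sqrt{nd}\rceil$, so that $n/k$ and $k/d$ are both about $\varepsilon$.

\paragraph{A spherical seed.}
Append to each latent point an independent uniform point of $\sqrt k\,S^{k-1}$, and absorb the original coordinates into this sphere one at a time. Once the sphere has dimension $M$, the next coordinate is a single hidden direction in $\R^M$. For the cube, absorbing it costs about $n/M^2$. The total cost is about $n/k$, so the seeded Gram matrix is universal.

\paragraph{Removing the seed.}
Let $D_m$ be the KL divergence between the slightly smoothed Gram matrix of $m$ points and $Q_{m,d}$. By a log-Sobolev inequality, the seed reduces $D_m$ by at most $O(k)$ times a relative Fisher information. In general, Fisher information cannot be bounded by a divergence. Here it can, because the conditional law of one entry given all the others has almost no high frequencies. The resulting conditional divergence is at most a second difference of $D_m$. This gives, roughly,
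\[
D_m\lesssim \varepsilon+\varepsilon n^2\,(D_m-2D_{m-1}+D_{m-2}).
\]
If $D_n$ were not small, then $D_m$ would grow superpolynomially between $m=n$ and $m=2n$. This is impossible, since $D_{2n}\le d^4$.

\paragraph{Removing the smoothing.}
For the cube, the smoothing still changes many edges. We undo it entry by entry, and pay for the information gained by deleting vertices.

\section{Distinguishing sources in low dimension}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(b)]
The cube produces at most $2^{nd}$ graphs. We show that the sphere avoids them, by an argument from random tessellations (cf.\ \cite{PV14}).

For $u$ on the sphere let $C(u)=\{v:\ip uv>\tau\}$. If $\|u-u'\|\ge\sqrt d/8$, then for large $d$ the set $C(u)\triangle C(u')$ has measure at least some $c_1(M)>0$, because two-dimensional projections of the sphere are asymptotically Gaussian. These sets form a class of VC dimension $O(d)$. By the VC inequality, if $c(M)$ is small, then with probability $1-o(1)$ each of them contains one of the first $\lfloor n/2\rfloor$ points.

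Condition on such points. The set of $u$ with prescribed adjacencies to them has diameter at most $\sqrt d/8$, hence measure at most $8^{1-d}$. So each graph has conditional probability at most $8^{(1-d)n/2}$, and $2^{nd}8^{(1-d)n/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}(b)]
Let $T=\sum_{i<j}W_{ij}^4/d^2$. Put $m_4=\E x_{11}^4$ and $m_{22}=\E x_{11}^2x_{12}^2=(d-m_4)/(d-1)$. By symmetry,
\[
\E[W_{12}^4/d^2\mid x_1]=3m_{22}+\frac{m_4-3m_{22}}{d^2}\sum_ax_{1a}^4,
\qquad
\E W_{12}^4/d^2=3+\frac{(m_4-3)^2-6}{d}+O(d^{-2}).
\]
Here $m_4$ tends to the fourth moment of $\pi$, while on the sphere it tends to $3$. So the two means of $T$ differ by order $n^2/d$. In both models $\E x_{11}^8$ is bounded, and hence so is $\E W_{12}^8/d^4$, by Khintchine's inequality. The Hoeffding decomposition gives $\mathrm{Var}(T)=O(n^2+n^3/d^2)=o(n^4/d^2)$, and Chebyshev's inequality finishes the proof.
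\end{proof}

\section{Universality with microscopic noise}

Deleting vertices does not increase total variation. For the remaining results we may therefore assume
\[
n=\lfloor d/\ell^{C_0}\rfloor,\qquad \varepsilon=\sqrt{n/d},\qquad k=\lceil\sqrt{nd}\rceil,
\]
where $C_0$ is a large absolute constant, and then take $C=C_0+2$. The exponents hidden in $\lesssim$ do not depend on $C_0$, so $\varepsilon$ can be made smaller than any negative power of $\ell$ that arises below. The number $m$ of points is always at most $2n$.

Each point $x_i$ carries a \emph{mark} $\omega_i$, and we observe the marks and $Y=W+sZ$. We treat three settings together.
\begin{itemize}
\item[(S1)] The source is as in Theorem~\ref{thm:general}, the marks are constant, and $s=\ell^4$.
\item[(S2)] The source is the cube, $\omega_i=b_i$, and $s=\ell^4$.
\item[(S3)] The source is as in Theorem~\ref{thm:product}, conditioned on $\|x_i\|_\infty\le\ell$, with $\omega_i=\|X_i\|$ and $s=d^{-10}$.
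\end{itemize}
The event conditioned on in (S3) holds w.o.p.

\begin{proposition}\label{prop:main}
In each of (S1)--(S3), $\TV\big(\Law(\omega,Y),\Law(\omega)\otimes Q_{n,d}\big)\lesssim\sqrt\varepsilon$.
\end{proposition}

We need two definitions concerning the reference law. Let $\cG_{m,d}$ be the convex set of matrices with diagonal $d$ and spectrum in $[d/2,2d]$. Next, let $J=\{3,\dots,m\}$ and $w_i=(W_{ij})_{j\in J}$. By \eqref{eq:q} and the Schur complement formula, the density of $W_{12}/\sqrt d$ under $Q_{m,d}$, given the other entries, is
\begin{equation}\label{eq:g}
g(z)\propto\Big(1-\frac{(z-z_0)^2}{\rho^2}\Big)_+^{(d-m-1)/2},\quad
z_0=\frac{w_1^\top W_J^{-1}w_2}{\sqrt d},\quad
\rho^2=\frac1d\prod_{i=1,2}(d-w_i^\top W_J^{-1}w_i).
\end{equation}
We call $g$ \emph{regular} if $|z_0|\le\ell^2$ and $\rho\ge\sqrt d/2$. Elementary properties of $\cG_{m,d}$ and $g$ are collected in Lemma~\ref{lem:basic} of Appendix~\ref{app}.

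\subsection{Step 1: Smoothness of one entry given the others}

\begin{lemma}\label{lem:RY}
There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\epsilon'\in\{\pm1\}^d$ be independent, each with all atoms at most $e^h2^{-d}$. Suppose $\sin^2(2\theta_a)\ge\delta$ for all $a$ in a set $S$ of size $M\ge Ch$. Then
\[
\Big|\E\exp\Big(i\sum_a\theta_a\epsilon_a\epsilon_a'\Big)\Big|^2\le3e^{-c\delta M}.
\]
\end{lemma}

\begin{proof}
Fix $\epsilon'$ and let $F_a=\E[\exp(i\sum_{j\ge a}\theta_j\epsilon_j\epsilon'_j)\mid\epsilon_{<a}]$. Given $\epsilon_{<a}$, let $\pi_\pm$ be the probabilities that $\epsilon_a=\pm1$, and let $F^\pm$ be the corresponding values of $F_{a+1}$. Put $\gamma_a=\pi_+\pi_-$ and $2\phi_a=\arg F^+-\arg F^-$. Then
\[
|F_a|^2=\pi_+|F^+|^2+\pi_-|F^-|^2-\gamma_a\big|e^{i\theta_a\epsilon'_a}F^+-e^{-i\theta_a\epsilon_a'}F^-\big|^2 .
\]
The last modulus is at least $(|F^+|+|F^-|)\,|\sin(\phi_a+\theta_a\epsilon'_a)|$. By induction,
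\begin{equation}\label{eq:RY}
|F_1|^2\le\E_\epsilon\prod_a\big(1-\gamma_a\sin^2(\phi_a+\theta_a\epsilon'_a)\big).
\end{equation}

Let $\mathcal B$ be the set of $\epsilon$ for which $\gamma_a<1/16$ for at least half of the $a\in S$. Let $\mu$ be the density of $\epsilon$ with respect to the uniform law. Successive conditioning shows that $\sqrt\mu\,\prod_a(\frac12+\sqrt{\gamma_a})^{-1/2}$ has mean $1$ under the uniform law. Since $\mu\le e^{h/2}\sqrt\mu$, we get $\Pr(\epsilon\in\mathcal B)\le e^{h/2}(3/4)^{M/4}$.

Now fix $\epsilon\notin\mathcal B$. The phase $\phi_a$ depends on $\epsilon'$ only through $\epsilon'_{>a}$. Since $|\sin(\phi+\theta)|+|\sin(\phi-\theta)|\ge|\sin2\theta|$, for $a\in S$ at least one value of $\epsilon_a'$ gives $\sin^2(\phi_a+\theta_a\epsilon_a')\ge\delta/4$. Reveal a uniform $\epsilon'$ in reverse order. By Hoeffding's inequality, at least $M/8$ factors in \eqref{eq:RY} are at most $1-\delta/64$, except with probability $e^{-M/16}$. Under the true law of $\epsilon'$ this probability grows by a factor of at most $e^h$. Averaging \eqref{eq:RY} over $\epsilon'$ proves the lemma.
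\end{proof}

Let $\T$ be either $\R$ with Lebesgue measure, or a coset of $(4/\sqrt d)\Z$ with mass $4/\sqrt d$ at each point. Put $\Lambda=\ell^{10}$. A probability density $f$ on $\T$ is \emph{band-limited} if
\[
\int_{|\vartheta|>\Lambda}\vartheta^2|\hat f(\vartheta)|\,d\vartheta=\negl,
\]
where in the lattice case the integral is restricted to $|\vartheta|\le\pi\sqrt d/4$.

\begin{lemma}\label{lem:band}
(a) In (S1)--(S3), the density of $Y_{12}/\sqrt d$ given the marks and the other entries of $Y$ is band-limited w.o.p.

(b) In (S2), suppose each entry other than $W_{12}$ is observed either exactly, or with independent noise that is supported in $[-d,d]$ and has density at most $1$. Then the law of $W_{12}/\sqrt d$ given these observations and the marks is band-limited on its lattice w.o.p.
\end{lemma}

\begin{proof}
It suffices to show that the defining integral has negligible expectation. By convexity we may reveal more, so we reveal $x_3,\dots,x_m$ and the absolute values of the coordinates of $x_1,x_2$. Two independent uniform sign vectors remain. Each is observed only through its own row, and in (S2) its own parity. Hence their posterior is a product measure.

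The likelihood of a row is at most $d^{10m}$. W.o.p.\ the row lies in a fixed set of measure at most $d^{2m}$, with counting measure in the discrete coordinates. So w.o.p.\ its marginal likelihood is at least $d^{-2m}e^{-\ell^2}$. Lemma~\ref{lem:RY} then applies with $h=24n\ell+\ell^2$ and $\theta_a=\theta x_{1a}x_{2a}$, where $\theta=|\vartheta|/\sqrt d\ge\Lambda/\sqrt d$.

In (b), $\sin^2 2\theta_a\ge\theta^2$ for all $a$ when $\theta\le\pi/4$, which proves the claim.

In (a), each point has at least $3d/(4\ell^2)$ coordinates of size at least $1/2$. By permutation invariance, w.o.p.\ $x_1$ and $x_2$ share at least $d/(4\ell^4)$ such coordinates. For $\theta\le1/(2\ell^2)$ these satisfy $\sin^22\theta_a\ge\theta^2/16$, so the characteristic function is negligible. If $s=\ell^4$, the factor $e^{-s^2\theta^2/2}$ handles all larger $\theta$.

In (S3) that factor handles $\theta\ge d^{11}$, and an intermediate range remains. The product $X_{1a}X_{2a}$ has a density, so $\E\sin^2(tX_{1a}X_{2a})\ge c\min(t^2,1)$. By Hoeffding's inequality and a polynomial net, w.o.p.\ $\sum_a\sin^2(tX_{1a}X_{2a})\ge d/\ell^5$ for all $t\in[1/(2\ell^2),4d^{11}]$. Also $\|X_1\|\|X_2\|\in[d/2,2d]$ w.o.p. So throughout the intermediate range Lemma~\ref{lem:RY} applies with $\delta=1/(2\ell^5)$ and $M\ge\delta d$.
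\end{proof}

\subsection{Step 2: A reverse inequality in one dimension}

\begin{lemma}\label{lem:reverse}
Let $f,g$ be band-limited densities on $\T$. Suppose $g$ extends to a positive function on $[-3\ell^2,3\ell^2]$ with $|g'|\le\ell^3g$ and $|g''|\le\ell^6g$. Put $r=f/g$. Then for $z,z'\in\T\cap[-2\ell^2,2\ell^2]$ with $0<|z-z'|\le1/\Lambda$,
\[
g(z)\bigg(\frac{\sqrt{r(z)}-\sqrt{r(z')}}{z-z'}\bigg)^2\lesssim H^2(f,g)+\negl .
\]
\end{lemma}

\begin{proof}
Fix an even function $\chi$ such that $\hat\chi=1$ on $[-1,1]$, $\hat\chi=0$ outside $[-2,2]$, and $|\chi^{(j)}(y)|=O(e^{-\sqrt{|y|}})$ for $j\le2$. A Gevrey cutoff $\hat\chi$ has these properties. Let $u=f-g$, and let $\bar u(y)=\int_\T\Lambda\chi(\Lambda(y-t))u(t)\,dt$ for $y\in\R$. By Fourier inversion, $\bar u-u$ is negligible on $\T$. If $\T=\R$, so are its first two derivatives, and we set $v=u$. In the lattice case we let $v$ be $\bar u$ plus a negligible constant, chosen so that $v\ge u$ on $\T$.

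Then $\bar r=1+v/g$ is nonnegative on $\T$, and it suffices to prove the bound for $\bar r$. Indeed, $g(\sqrt{\bar r}-\sqrt r)^2\le v-u$ is negligible, and the lattice spacing is only polynomially small.

Let $I$ be the interval of radius $\ell^3/\Lambda$ around $z$, on which $g$ varies by a factor $1+o(1)$. Put $b=\int_{I\cap\T}|u|$. By the decay of $\chi$, on $[z-2/\Lambda,z+2/\Lambda]$ we have
\[
|(\bar r-1)^{(j)}|\le\Lambda^jV\quad(j=0,1,2),\qquad V=\frac{O(\Lambda b)+\negl}{g(z)} .
\]
If $V\le1/2$, then $\sqrt{\bar r}$ is $\Lambda V$-Lipschitz there. If $V>1/2$, put $A=\Lambda^2V$ and $\eta=|z-z'|$. Let $t\le2/\Lambda$ be the least positive multiple of $\eta$ that is at least $\sqrt{\bar r(z)/(3A)}$. From $\bar r(z\pm t)\ge0$ we obtain, as in Glaeser's inequality,
\[
|\bar r'(z)|\le\bar r(z)/t+At/2=O\big(\sqrt{A\bar r(z)}+A\eta\big).
\]
Thus $|\bar r(z')-\bar r(z)|=O(\eta\sqrt{A\bar r(z)}+A\eta^2)$, and so $|\sqrt{\bar r(z')}-\sqrt{\bar r(z)}|=O(\eta\sqrt A)$. In both cases the quantity to be bounded is
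\[
O\big(\Lambda^2g(z)\min(V,V^2)\big)\lesssim\min(b,b^2/g(z))+\negl.
\]
Finally, Cauchy--Schwarz gives $b^2\le2H^2\int_{I\cap\T}(f+g)\le2H^2(b+g(z))$. Hence the last minimum is at most $4H^2$.
\end{proof}

\subsection{Step 3: Absorbing one coordinate into a sphere}

We need a distance that satisfies the triangle inequality and controls the KL divergence. Put $\lambda=\ell^2$ and define the Matusita distance
\[
\Delta(\mu,\nu)=\Big(\int|\mu^{1/\lambda}-\nu^{1/\lambda}|^\lambda\Big)^{1/\lambda}.
\]
It is a metric. Its power $\Delta^\lambda$ is an $f$-divergence, so it obeys data processing and averages under conditioning on a common marginal. Also $\Delta^\lambda\le2\TV$, so events of probability $d^{O(1)}e^{-\ell^4}$ affect $\Delta$ negligibly. If $\Delta(\mu,\nu)\le\delta\le1/6$, then Markov's inequality applied to $1-(\nu/\mu)^{1/\lambda}$ gives
\begin{equation}\label{eq:tail}
\mu\big(\log(\mu/\nu)>6\lambda\delta\big)\le e^{-\lambda}=\negl .
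\end{equation}
In particular $\TV\lesssim\Delta+\negl$.

\begin{lemma}\label{lem:absorb}
Let $k\le M\le2d$ and $B=2\ell^3$. Let $z_1,\dots,z_m$ be independent and symmetric, with $|z_i|\le B$ and $(\E z_i^2-1)^2\le\beta\le B^4$. Let $u_i\in S^{M-1}$ be independent, with last coordinate $z_i/\sqrt M$ and uniform subject to this. Then the Gram matrix of the $u_i$ and that of $m$ uniform points on $S^{M-1}$ have laws at distance
\[
\Delta\lesssim n\beta/M+n/M^2 .
\]
\end{lemma}

\begin{proof}
Apply one Haar rotation to all the $u_i$. This preserves the Gram matrix and sends the last axis to a uniform direction $e$. We compare the resulting law $L$ with the uniform law on $(S^{M-1})^m$.

\emph{Harmonic expansion.}
Let $h_l$ be the orthonormal polynomials for one coordinate of a uniform point on $\sqrt M S^{M-1}$. Let $G_l$ be the Gegenbauer polynomials normalized by $G_l(1)=1$, and put $c_{i,l}=\E h_l(z_i)$. The component of $L$ of harmonic degrees $(l_1,\dots,l_m)$ is $\E_e\prod_ic_{i,l_i}h_{l_i}(\sqrt M\ip{u_i}e)$. By the Funk--Hecke formula, the component $L_j$ of total degree $j$ satisfies
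\begin{equation}\label{eq:Lj}
\|L_j\|_2^2=\sum_{l_1+\dots+l_m=j}\ \prod_ic_{i,l_i}^2\cdot\E\prod_iG_{l_i}(t),
\end{equation}
where $t=\ip e{e'}$ for an independent copy $e'$ of $e$.

Laplace's formula states that $G_l(t)=\E_\zeta(t+i\sqrt{1-t^2}\zeta)^l$, with $\zeta$ a coordinate of a uniform point on $S^{M-2}$. The variable $\xi=t^2+(1-t^2)\zeta^2$ is $\mathrm{Beta}(1,M/2-1)$. By H\"older's inequality, for even $j$,
\begin{equation}\label{eq:beta}
\E\prod_i|G_{l_i}(t)|\le\E\xi^{j/2}\le\min\big\{(j/M)^{j/2},(M/j)^{M/2-1}\big\}.
\end{equation}
In the recurrence $zh_l=\alpha_{l+1}h_{l+1}+\alpha_lh_{l-1}$ we have $1=\alpha_1\le\alpha_2\le\cdots$. Hence $c_{i,l}^2\le\Gamma^l$ with $\Gamma=(B+1)^2$. Moreover $c_{i,2}^2\le\beta$, and $c_{i,l}=0$ for odd $l$.

\emph{Degrees $0<j<8$.}
By orthogonality, a term of \eqref{eq:Lj} vanishes if exactly one $l_i$ is nonzero, or if exactly two are nonzero and they differ. Only the patterns $(2,2)$ and $(2,2,2)$ survive. So $\|L_j\|_2\lesssim n\beta/M$.

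\emph{Degrees $8\le j\le j_0=2\lfloor\sqrt{nk}\rfloor$.}
For $0<v\le1/(2\Gamma^2)$, the sum of the products $\prod_ic_{i,l_i}^2$ in \eqref{eq:Lj} is at most $v^{-j/2}\exp(m\beta v+2m\Gamma^4v^2)$. Choosing $1/v=m\beta/j+2\Gamma^2(1+\sqrt{m/j})$ gives
\[
\|L_j\|_2\le\eta_j^{j/4},\qquad \eta_j=e^3\big(m\beta+2\Gamma^2(j+\sqrt{mj})\big)/M .
\]
Hypercontractivity of the Poisson semigroup on the sphere \cite{Bec92}, which tensorizes, gives $\|L_j\|_\lambda\le\lambda^{j/2}\|L_j\|_2$. Since $\eta_{j_0}\lesssim\sqrt\varepsilon$, we have $\lambda^2\eta_j\le1/2$ in this range. Also $\eta_j\le j\eta_1$. Including the lower degrees,
\[
\|L_{\le j_0}-1\|_\lambda\lesssim \frac{n\beta}M+\sum_{j\ge8}(\lambda^2j\eta_1)^22^{2-j/4}\lesssim\frac{n\beta}M+\frac n{M^2}.
\]

\emph{Degrees $j>j_0$.}
Let $w$ be the density of $t$. The inequality of \cite{NEM94} for Jacobi polynomials gives $\sqrt{1-y^2}\,w(y)h_l(\sqrt My)^2=O(M)$ uniformly in $l$ and $y$. So $c_{i,l}^2\le e^{2B^2}$ for all $l$, and
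\[
\|L_j\|_2^2\le(j+1)^me^{2B^2m}\,\E\xi^{j/2}.
\]
By \eqref{eq:beta}, $\E\xi^{j/2}\le\E\xi^{j_0/2}\le e^{-j_0}$, and $\E\xi^{j/2}\le j^{1/2-M/4}$ for $j>M^2$. Since $j_0/n\ge\varepsilon^{-1/2}$, summing gives $\|L_{>j_0}\|_2^2\le e^{-j_0/2}$. In particular $L$ has an $L^2$ density.

The lemma now follows from the pointwise bound $|L^{1/\lambda}-1|\le|L_{\le j_0}-1|+|L_{>j_0}|^{1/\lambda}$.
\end{proof}

\subsection{Step 4: Universality with a seed}

\begin{lemma}\label{lem:seed}
In (S1)--(S3), let $W'\sim Q_{m,d}$ and $R\sim Q_{m,k}$ be independent of everything else. Then
\[
\Delta\big(\Law(\omega,Y+R),\Law(\omega,W'+R)\big)\lesssim\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $\sigma_{i,a}=\sum_{j\le a}x_{ij}^2$. For $0\le a\le d$, let $\mathsf H_a$ be the joint law of the marks and the Gram matrix of the vectors
\[
\big(\sqrt{k+\sigma_{i,a}}\,y_i,\ x_{i,a+1},\dots,x_{id}\big),\qquad y_i\ \text{independent and uniform on }S^{k+a-1}.
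\]
Then $\mathsf H_0=\Law(\omega,W+R)$ and $\mathsf H_d=\Law(\omega)\otimes Q_{m,d+k}$.

To compare $\mathsf H_{a-1}$ with $\mathsf H_a$, condition on the marks and on all coordinates after the $a$th. These determine $\sigma_{i,a}$. We are then in the situation of Lemma~\ref{lem:absorb}, with $M=k+a$ and $z_i=x_{ia}\sqrt{(k+a)/(k+\sigma_{i,a})}$.

Suppose first that, given its mark, each point is invariant under signed permutations and satisfies $\|x_i\|_\infty\le\ell^3$. Then $z_i$ is conditionally symmetric, and the conditional mean of $x_{ia}^2$ is $\sigma_{i,a}/a$. Hence $|\E z_i^2-1|\le|\sigma_{i,a}/a-1|$. By Hoeffding's inequality for sampling without replacement, $|\sigma_{i,a}-a|\le\ell^8\sqrt a$ except with probability $2e^{-2\ell^4}$. So the lemma applies with $\beta\lesssim1/a$, and
\begin{equation}\label{eq:hybrid}
\Delta(\mathsf H_0,\mathsf H_d)\lesssim\sum_{a=1}^d\Big(\frac n{ak}+\frac n{(k+a)^2}\Big)\lesssim\varepsilon .
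\end{equation}
This covers (S1) and (S3). It also covers the spherical source, for which $\|x_i\|_\infty\le\ell^3$ except with probability $2de^{-\ell^6/2}$.

In (S2), first rotate the first two coordinates of all points by $45^\circ$. Given the mark and $x_{i3},\dots,x_{id}$, this pair is either $(\pm\sqrt2,0)$ or $(0,\pm\sqrt2)$, with a uniform sign. For $a\ge3$, $x_{ia}$ is a uniform sign given the mark and the later coordinates. So the lemma applies with $\beta=O(1)$ for $a\le2$ and $\beta=0$ otherwise, and \eqref{eq:hybrid} holds again.

Thus $(\omega,W+R)$ and $(\omega,W'+R)$ are both close to $\mathsf H_d$. Add $sZ$ to both, and remove it from $W'$ by Lemma~\ref{lem:noise}(a).
\end{proof}

\subsection{Step 5: Removing the seed}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $p_m$ be the density of $Y$ for $m$ points, given their marks. Write $q_m=q_{m,d}$ and $\cG_m=\cG_{m,d}$. Put $D_0=D_1=0$ and
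\[
D_m=\E\Big[\log\frac{p_m}{q_m}(Y);\,Y\in\cG_m\Big],\qquad
I_m=\E\Big[\Big\|\nabla\log\frac{p_m}{q_m}(Y)\Big\|^2;\,Y\in\cG_m\Big].
\]
The density $p_m$ is a mixture of Gaussians of variance $s^2\ge d^{-20}$ whose centers have entries in $[-d,d]$. So $\log p_m(Y)$ and its gradient have polynomially bounded fourth moments. Together with Lemma~\ref{lem:basic}(b), this shows that events of negligible probability contribute negligibly to the expectations below. It also gives $\log(p_m/q_m)\le d^4$ on $\cG_m$.

\emph{The seed costs little Fisher information.}
Let $\bar P$ be the law of $(\omega,Y)$ conditioned on $Y\in\cG_m$, and $\bar Q$ the law of $(\omega,W')$ conditioned on $W'\in\cG_m$. Let $\bar R$ be $Q_{m,k}$ conditioned on $\cG_{m,k}$. These conditionings remove probability at most $e^{-\sqrt d}$. Let $T$ be the matrix plus an independent sample of $\bar R$. The chain rule gives
\[
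\KL(\bar P\|\bar Q)=\KL(\bar P*\bar R\|\bar Q*\bar R)+\E_{\bar P*\bar R}\,\KL\big(\bar P(\cdot\mid\omega,T)\,\|\,\bar Q(\cdot\mid\omega,T)\big).
\]
Convolution preserves the upper bound on the likelihood ratio. So the first term is $\lesssim\varepsilon$ by Lemma~\ref{lem:seed} and \eqref{eq:tail}.

In the second term, $\bar Q(\cdot\mid\omega,T)$ has density proportional to $q_m(y)q_{m,k}(T-y)$ on a convex set. By Lemma~\ref{lem:basic}(b), it is $1/(5k)$-strongly log-concave. The Bakry--\'Emery inequality \cite{BE85} bounds the divergence from such a measure by $5k/2$ times the relative Fisher information. The ratio of the two conditional densities is proportional to $p_m/q_m$. Hence
\begin{equation}\label{eq:LSI}
D_m\lesssim\varepsilon+kI_m .
\end{equation}

\emph{Fisher information and one entry.}
Let $\cF$ consist of the marks and all entries of $Y$ except $Y_{12}$. Let $f$ be the density of $Y_{12}/\sqrt d$ given $\cF$, and let $g$ be \eqref{eq:g} evaluated at these entries. W.o.p.\ $g$ is regular, $f$ is band-limited, and $|Y_{12}|\le2\ell^2\sqrt d$. By exchangeability and Lemma~\ref{lem:reverse},
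\begin{equation}\label{eq:fisher}
I_m\le\frac{2m^2}d\,\E\Big[\int_{-2\ell^2}^{2\ell^2}g\,\big((\sqrt{f/g})'\big)^2;\,\mathcal E\Big]+\negl
\lesssim\frac{n^2}d\,\E[H^2(f,g);\mathcal E]+\negl,
\end{equation}
where $\mathcal E$ is the event that $g$ is regular and $f$ is band-limited.

\emph{One entry and a second difference.}
Factor both densities by revealing the block on $J$, then the rows $w_1,w_2$, and then the entry $(1,2)$. Under $Q_{m,d}$ the two rows are independent given $W_J$, by rotational invariance. Therefore, up to negligible terms,
\[
D_m-2D_{m-1}+D_{m-2}=I(w_1;w_2\mid Y_J,\omega)+\E\Big[\log\frac fg\Big(\frac{Y_{12}}{\sqrt d}\Big);Y\in\cG_m\Big].
\]
The conditional mutual information is nonnegative. Since $\log x\ge2(1-x^{-1/2})$, any set $G$ on which $g>0$ satisfies $\int_Gf\log(f/g)\ge H^2(f,g)-2\int_{G^c}f$. Thus
\begin{equation}\label{eq:second}
D_m-2D_{m-1}+D_{m-2}\ge\E[H^2(f,g);\mathcal E]-\negl .
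\end{equation}
Summing \eqref{eq:second} also shows that $D_{m-1}\le D_m+\negl$.

\emph{Maximum principle.}
Combine \eqref{eq:LSI}--\eqref{eq:second} and use $k/d\le2\varepsilon$. If $C_0$ is large, there is $0<\delta\lesssim\varepsilon$ such that $u_m=D_m-\delta$ satisfies
\[
u_m\le\frac{n^2}{\ell^4}(u_{m+1}-2u_m+u_{m-1})\quad(0<m<2n),\qquad u_0\le0,\quad u_{2n}\le d^4 .
\]
The sequence $v_m=d^4\exp(-\ell^2(2n-m)/(2n))$ satisfies the reverse difference inequality and dominates $u$ at both ends. At a positive interior maximum of $u-v$, the second difference would be both positive and nonpositive. So $u\le v$, and
\[
D_n\le\delta+d^4e^{-\ell^2/2}\lesssim\varepsilon.
\]
Pinsker's inequality for $\bar P$ and $\bar Q$ completes the proof.
\end{proof}

\section{Proofs of the universality theorems}

\subsection{Proofs of Theorems~\ref{thm:general} and \ref{thm:product}(a)}

The first claim of Theorem~\ref{thm:general} is Proposition~\ref{prop:main} in (S1). For the second, the graph is generated from $W+\ell^4Z$ by the kernel $K_0$. The spherical graph is generated in the same way from $W'+\ell^4Z$, whose law is close to $Q_{n,d}$ by Lemma~\ref{lem:noise}(a).

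For Theorem~\ref{thm:product}(a), in view of (S3), it remains to show that adding $d^{-10}Z$ to $W$ changes the law of $(\omega,W)$ by $o(1)$. Let $X$ be the $n\times d$ data matrix and $G=XX^\top$. Fix a symmetric matrix $E$ with zero diagonal and $\|E\|_F\le d^{-9}$. Consider the vector field
\[
v(X)=\tfrac12\psi(X)\,E'G^{-1}X,\qquad E'_{ij}=E_{ij}\sqrt{G_{ii}G_{jj}}/d .
\]
Here $\psi$ is a smooth $1$-Lipschitz cutoff. It equals $1$ when the spectrum of $G$ lies in $[d/3,3d]$, and it vanishes unless the spectrum lies in $[d/4,4d]$.

Where $\psi=1$ the flow satisfies $\dot G=E'$, so it fixes the norms and has $\dot W=E$. With probability $1-o(1)$, its time-one map therefore sends $(\omega,W)$ to $(\omega,W+E)$. Both $\|v\|_F$ and $|\mathrm{div}\,v|$ are at most $d^3\|E\|_F$. The density $\varphi$ of $X$ has distributional gradient of total mass $O(nd)$. So the time-one map changes the law of $X$ by at most the total mass of $\mathrm{div}(\varphi v)$, which is $O(d^{-4})$. Averaging over $E=d^{-10}Z$ finishes the proof. \qed

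\subsection{Proof of Theorem~\ref{thm:cube}}\label{sec:lattice}

Let $P$ be the law of $(b,W)$ for the cube, and let $Q$ be the law of $(b,\rd_b(W'))$. To \emph{blur} an entry is to add independent $N(0,\ell^8)$ noise conditioned to lie in $[-\ell^5,\ell^5]$. This conditioning has a negligible effect in total variation.

Put $\alpha=1-1/\ell$ and $\mathsf h(\mu,\nu)=1-\int\mu^\alpha\nu^{1-\alpha}$. This is an $f$-divergence. For $r\ge0$, the AM--GM and Bernoulli inequalities give
\begin{equation}\label{eq:young}
(1-\alpha)(1-\sqrt r)^2\le1-\alpha+\alpha r-r^\alpha\le(1-\sqrt r)^2 .
\end{equation}
Consequently $H^2/\ell\le\mathsf h\le\TV$.

Keep $m\le n$ vertices and their parities. Observe each entry exactly with probability $t$ and blurred otherwise, with these independent choices revealed. Let $h(m,t)$ be the divergence $\mathsf h$ between the resulting observations under $P$ and $Q$. It is nondecreasing in $m$. By Proposition~\ref{prop:main} in (S2) and Lemma~\ref{lem:noise}(b), $h(n,0)\lesssim\sqrt\varepsilon$. We claim that
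\begin{equation}\label{eq:AG}
\partial_th(m,t)\le\frac n8\big(h(m,t)-h(m-1,t)\big)+d^{-6}.
\end{equation}

Assume this for now. Let $N_t$ be a Poisson process of rate $n/8$, and set $h(m,t)=0$ for $m\le1$. By \eqref{eq:AG}, the derivative of $\E h(n-N_t,t)$ is at most $d^{-6}$. Since $\Pr(N_1\le n/2)\ge3/4$, we get $h(\lfloor n/2\rfloor,1)\lesssim\sqrt\varepsilon$. So $H^2(P,Q)\lesssim\sqrt\varepsilon$ on $\lfloor n/2\rfloor$ vertices. This proves the theorem, because the choice $C=C_0+2$ leaves room for halving $n$.

\emph{Reduction to one entry.}
Fix the choices for all entries other than $(1,2)$, and let $\cF$ denote their observations together with the parities. Let $h_{\rm ex},h_{\rm bl},h_{\rm del}$ be the divergences when the entry $(1,2)$ is exact, blurred, or deleted. Let $f,g$ be the conditional densities of this entry, divided by $\sqrt d$, under $P$ and $Q$. They live on the same lattice $\T$. Let $\tilde f,\tilde g$ be their blurred versions. With the weight $\varpi=P_\cF^\alpha Q_\cF^{1-\alpha}$, which has total mass at most $1$,
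\begin{equation}\label{eq:weights}
h_{\rm ex}-h_{\rm del}=\int\mathsf h(f,g)\,d\varpi,\qquad
h_{\rm bl}-h_{\rm del}=\int\mathsf h(\tilde f,\tilde g)\,d\varpi .
\end{equation}
By H\"older's inequality, a set has negligible weight if its $P$-probability is negligible or its $Q$-probability is at most $e^{-c\ell^4}$.

By Lemma~\ref{lem:band}(b), we may thus assume that $f$ is band-limited and has negligible mass outside $[-\ell^2,\ell^2]$. The density $g$ is a mixture of roundings of densities \eqref{eq:g}. By Lemma~\ref{lem:basic}(c), we may assume that the irregular ones have total weight at most $e^{-c\ell^4}$. Discarding them and renormalizing changes both integrands in \eqref{eq:weights} by $O(e^{-c\ell^3})$. After this, $g$ satisfies the hypotheses of Lemma~\ref{lem:reverse}, by Lemma~\ref{lem:basic}(d).

\emph{Blurring one entry loses a fraction $\lesssim1/d$.}
Let $r=f/g$, and let $\E_y$ denote expectation over the exact value under $g$, given the blurred value $y$. Then
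\[
\mathsf h(f,g)-\mathsf h(\tilde f,\tilde g)=\int\tilde g(y)\big[(\E_yr)^\alpha-\E_yr^\alpha\big]dy .
\]
The range $|y|>\frac32\ell^2$ contributes negligibly, by the tail bound on $f$. For other $y$, let $r_0$ be the maximum of $r$ over the lattice points within $\ell^5/\sqrt d$ of $y$. If $r_0<d^{-10}$, the bracket is $O(d^{-10})$. Otherwise $r_0^{\alpha-1}\le e^{10}$. Bounding $(\E_yr)^\alpha$ by the tangent line at $r_0$ and using \eqref{eq:young}, the bracket is then at most $e^{10}\,\E_y(\sqrt{r_0}-\sqrt r)^2$. Also $\tilde g(y)=O(g(z))$ at each of these lattice points $z$. Lemma~\ref{lem:reverse} and $H^2\le\ell\,\mathsf h$ now give
\[
\mathsf h(f,g)-\mathsf h(\tilde f,\tilde g)\le\eta\,\mathsf h(f,g)+O(d^{-10}),\qquad\eta\lesssim1/d .
\]
By \eqref{eq:weights}, $h_{\rm ex}-h_{\rm bl}\le2\eta(h_{\rm bl}-h_{\rm del})+d^{-9}$.

Finally, average over the choices for the other entries. We have $\partial_th(m,t)=\binom m2\E[h_{\rm ex}-h_{\rm bl}]$. By data processing, $\E h_{\rm bl}\le h(m,t)$ and $\E h_{\rm del}\ge h(m-1,t)$. Since $n^2\eta\le n/8$ for large $C_0$, \eqref{eq:AG} follows. \qed

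\subsection{Proof of Theorem~\ref{thm:graph}(a)}

By Theorem~\ref{thm:cube}, we may generate the cube graph by thresholding $\rd_b(W')$. Let $\sigma=1$ if $\tau\equiv d-1\pmod4$, and $\sigma=-1$ otherwise. The lattice \eqref{eq:lattice} is then $\tau+\sigma b_ib_j+4\Z$. So, almost surely, the rounded entry exceeds $\tau$ if and only if $W'_{ij}+\sigma b_ib_j>\tau$. By Lemma~\ref{lem:noise}(c), the law of the array $(W_{ij}'+\sigma b_ib_j)_{i<j}$ is within $o(1)$ of $Q_{n,d}$. \qed

\appendix
\section{Useful facts about spherical Gram matrices}\label{app}

Write $\kappa=(d-m-1)/2$.

\begin{lemma}\label{lem:basic}
Let $m\le2n$ and $D\in\{k,d\}$.
\begin{itemize}
\item[(a)] $Q_{m,D}(\cG_{m,D}^c)\le e^{-\sqrt d}$. In (S1)--(S3), $W$ and $Y$ lie in $\cG_{m,d}$ except with probability $e^{-\sqrt d}$.
\item[(b)] On $\cG_{m,D}$ we have $-\nabla^2\log q_{m,D}\succeq I/(5D)$, $|\partial_{ij}\log q_{m,D}|\le2$, and $|\log q_{m,D}|\le d^3$.
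\item[(c)] Under $Q_{m,d}$, the density \eqref{eq:g} is regular except with probability $e^{-c\ell^4}$. In (S1)--(S3), w.o.p.\ it is regular when evaluated at $Y$, and $|W_{12}|\le\ell^2\sqrt d$.
\item[(d)] Regular densities, their roundings to the lattice $\T$, and mixtures of these roundings satisfy the hypotheses on $g$ in Lemma~\ref{lem:reverse}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on the absolute values of all coordinates. For a unit vector $v$, the form $v^\top Wv=\sum_a(\sum_iv_ix_{ia})^2$ has mean $d$. Its terms are independent, with subexponential norm $O(\ell^2)$. Bernstein's inequality and a net give $\|W-dI\|\le d/4$, except with probability $2\cdot9^me^{-cd/\ell^4}$. Also $\|sZ\|\le d/4$ except with probability $e^{-d}$. The spherical case follows from the usual bounds on Gaussian singular values and norms.

(b) We have $\partial_{ij}\log\det W=2(W^{-1})_{ij}$. The second derivative of $\log\det$ in a direction $E$ is $-\tr(W^{-1}EW^{-1}E)\le-\|E\|_F^2/(4D^2)$. For the last bound, the density is maximal at $DI$, is supported in $[-D,D]^{\binom m2}$, and varies by a factor of at most $2^{mD}$ on $\cG_{m,D}$, which contains a unit cube.

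(c) On $\cG_{m,d}$ the Schur complements are at least $d/2$, so $\rho\ge\sqrt d/2$. On the sphere, $\sqrt d\,z_0$ is the inner product of $x_1$ with an independent vector of norm at most $\sqrt d$, which gives the first claim.

For $Y$, put $v=Y_J^{-1}w_2$. Then $\sqrt d\,z_0=\ip{x_1}{\sum_{j\in J}v_jx_j}+s\sum_{j\in J}v_jZ_{1j}$. By (a), w.o.p.\ $\|v\|^2\le2$ and $\|\sum_jv_jx_j\|^2\le4d$. Given everything except the signs of $x_1$ and the noise in its row, $z_0$ is then subgaussian with variance proxy $O(\ell^2)$. The same holds for $W_{12}/\sqrt d$.

(d) The bounds on $g'/g$ and $g''/g$ are immediate from \eqref{eq:g}, and they hold on $[-4\ell^2,4\ell^2]$. With $y=z-z_0$, the $j$th derivative of $(1-y^2/\rho^2)^\kappa$ is
\[
\sum_{i\le j/2}\frac{j!\,(2y)^{j-2i}}{i!\,(j-2i)!}\,\frac{\kappa(\kappa-1)\cdots(\kappa-j+i+1)}{(-\rho^2)^{j-i}}\Big(1-\frac{y^2}{\rho^2}\Big)^{\kappa-j+i}.
\]
Here $\kappa/\rho^2\le2$, and for $j\le\ell$ the last factor is at most $e^{-y^2/3}$. Therefore
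\begin{equation}\label{eq:deriv}
\|g^{(j)}\|_1\le(O(j))^j\qquad(1\le j\le\ell).
\end{equation}
Taking $j=\lfloor\ell\rfloor$ shows that $g$ is band-limited. Rounding averages $g$ over a cell and samples the result on $\T$. This preserves the derivative bounds. It multiplies $\hat g$ by a factor of modulus at most $1$ and periodizes it, so it preserves band-limitation too. All these properties pass to mixtures.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W\sim Q_{m,d}$ with $m\le2n$, and let $b\in\{\pm1\}^m$ be uniform and independent of $W$.
\begin{itemize}
\item[(a)] For $s\le2\ell^4$, $\Delta(\Law(W+sZ),Q_{m,d})\lesssim n/d$.
\item[(b)] $\TV\big(\Law(b,\rd_b(W)+\ell^4Z),\Law(b,W)\big)\lesssim n/d$.
\item[(c)] For $\sigma=\pm1$, $\TV\big(\Law(W+\sigma(bb^\top-I)),Q_{m,d}\big)=O(\sqrt{n/d})$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $q=q_{m,d}$ and $\cG=\cG_{m,d}$.

(a) Let $\psi=\sum_{i<j}\partial_{ij}^2q/q$, which has mean zero under $q$. The density $q^t$ of $W+\sqrt tZ$ satisfies $\partial_t\log q^t=\frac12\E[\psi(W)\mid W+\sqrt tZ]$. Differentiating $(q^t)^{1/\lambda}$ and using Jensen's inequality gives $\Delta\le s^2\|\psi\|_{L^\lambda(q)}$. With $A=W^{-1}$,
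\[
\psi=2\kappa(2\kappa-1)\sum_{i<j}A_{ij}^2-2\kappa\sum_{i<j}A_{ii}A_{jj}.
\]
Let $\cG'$ be the convex subset of $\cG$ on which all off-diagonal entries are at most $\ell^3\sqrt d$ in absolute value. There $\|A-I/d\|_F\lesssim nd^{-3/2}$, and $W\mapsto A$ is $O(d^{-2})$-Lipschitz. So $\psi$ has Lipschitz constant $\lesssim nd^{-3/2}$ on $\cG'$. By strong log-concavity, its centered $L^\lambda$ norm conditional on $\cG'$ is $\lesssim n/d$.

The complement of $\cG'$ has probability at most $e^{-\ell^5}$. Moreover $\|\psi\|_{2\lambda}\le d^{O(1)}$, because $A_{ij}^2\le A_{ii}A_{jj}$ and $1/(dA_{ii})\sim\mathrm{Beta}(\frac{d-m+1}2,\frac{m-1}2)$. So the complement contributes negligibly to both the mean and the $L^\lambda$ norm of $\psi$. Hence $\|\psi\|_\lambda\lesssim n/d$.

(b) Fix $b$. One entry at a time, replace the operation ``round and add $N(0,\ell^8)$'' by ``add $N(0,\ell^8+4/3)$''. To bound the cost of one replacement, condition on the other entries of $W$. W.o.p.\ the remaining entry has a density $g_*$ that is a regular density dilated by $\sqrt d$.

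Let $U$ be uniform on $[-2,2]$. By Poisson summation, the Fourier transform of the rounded law is the sum of the translates of $\hat g_*\hat U$ by multiples of $\pi/2$, each with a phase. Since $\hat g_*$ is negligible outside $|\theta|\le\Lambda/\sqrt d$, the Gaussian factor makes the nonzero translates negligible in $L^1$. So the density after the first operation is $g_**U*N(0,\ell^8)$ up to a negligible uniform error. The error is also negligible in $L^1$, because both densities have negligible mass outside $[-2d,2d]$.

The laws $U$ and $N(0,4/3)$ share their first three moments. Exchanging them costs $O(\|g_*^{(4)}\|_1)=O(d^{-2})$ by \eqref{eq:deriv}. The total cost is $O(n^2/d^2)$, and (a) finishes the proof.

(c) Let $E=\sigma(bb^\top-I)$, and let $E'$ be an independent copy built from $b'$. Put $\bar q=q\mathbf 1_\cG$ and $\tilde q=\E\bar q(\cdot-E)$. A change of variables gives
\[
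\int\frac{\tilde q^2}q=\E\,\frac{\bar q(W+E)\,\bar q(W+E')}{q(W)\,q(W+E+E')} .
\]
The integrand vanishes unless the spectrum of $W$ lies in $[d/3,3d]$. When it does not vanish, its logarithm is the average over $u,v\in[0,1]$ of
\[
\kappa\tr(M^{-1}EM^{-1}E')\le\kappa(b^\top M^{-1}b')^2+\kappa\tr M^{-2},\qquad M=W+uE+vE' .
\]
The last term is $O(n/d)$. Let $M_0=W-\sigma(u+v)I$. Two applications of the Sherman--Morrison formula give $|b^\top M^{-1}b'|\le2|b^\top M_0^{-1}b'|$. Given $W$ and $b$, the variable $b^\top M_0^{-1}b'$ is subgaussian with variance proxy $O(n/d^2)$. Jensen's inequality over $(u,v)$ now yields $\int\tilde q^2/q\le1+O(n/d)$. Since $\int\tilde q\ge1-e^{-\sqrt d}$, the claim follows from Cauchy--Schwarz.
\end{proof}

\end{document}
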